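# The entanglement cost of postselected communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Regula and Wilde showed that, with unlimited entanglement and a receiver who may decline to decode, the classical capacity of a quantum channel is its projective mutual information $I_\Omega$. We study how far the entanglement can be reduced when $I_\Omega$ is finite. Entanglement is counted by the logarithm of the Schmidt number, and shared randomness is free. For almost every channel, the semidefinite program for $I_\Omega$ singles out one state $\tau$ of the output system. We prove that attaining $I_\Omega$ then requires at least $H(\tau)$ ebits per use, and that this entropy is the exact cost if the channel is classical–quantum. The input dimension $d_A$ does not bound the cost: channels with six classical inputs can require arbitrarily many ebits per use. Half of $I_\Omega$ is always achievable with $\log d_A$ ebits per use, and a construction from quantum expanders shows that one half is optimal. It also shows that the randomness-assisted capacity can be arbitrarily close to half of the projective Holevo bound, which answers a question of Ji, Regula and Wilde in the negative.

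## 1. Introduction

Conventional entanglement-assisted communication makes modest demands on entanglement. The capacity of a channel $\mathcal N_{A\to B}$ is attained with at most $\log d_A$ ebits per use, and with none if the input is classical [1]. The tradeoff between entanglement and rate was studied by Bowen [2] and Shor [3].

In *postselected communication*, the receiver may report an inconclusive result, and errors are counted only among conclusive results. Building on postselected hypothesis testing [4], Ji, Regula and Wilde [5] proved that the entanglement-assisted classical capacity in this setting is the projective mutual information $I_\Omega(\mathcal N)$. Their rate cannot be raised, so it is natural to ask whether their resources can be lowered. For classical messages, the teleportation step of their protocol can be replaced by shared randomness. What remains uses $\log d_B$ ebits per channel use, an amount set by the *output* dimension. Without entanglement, they obtained an upper bound in terms of a projective Holevo quantity $\chi_\Omega$, and left open whether their protocol meets it.

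Here we study the capacity $C(\mathcal N,E)$ for classical messages at $E$ ebits per use, and the least rate $E_{\rm c}(\mathcal N)$ at which it reaches $I_\Omega(\mathcal N)$. We assume throughout that $I_\Omega(\mathcal N)<\infty$. The optimisers of the semidefinite program for $I_\Omega$ define a set of *critical states* of $B$, and almost every channel has exactly one, $\tau$. For such channels we prove the single-letter bound

$$
E_{\rm c}(\mathcal N)\ge H(\tau),\quad\text{with equality if }\mathcal N\text{ is classical–quantum (cq).}\tag{1}
$$

It follows that all $\log d_B$ ebits are needed for the depolarising channel, and also for certain channels with six classical inputs and arbitrarily large $d_B$.

We also determine how much is lost below this threshold. For cq channels we give a regularised formula for the whole tradeoff, and we show that

$$
C(\mathcal N,E)\ge\frac12\left(1+\frac{E}{\log d_B}\right)I_\Omega(\mathcal N),\qquad 0\le E\le\log d_B.\tag{2}
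$$

We construct channels of arbitrarily large capacity that meet Eq. (2) to within 11 bits for all such $E$ at once. Since $\chi_\Omega=I_\Omega$ for cq channels, the randomness-assisted bound of Ref. [5] can be too large by a factor approaching two.

The closest other work concerns the two ends of the one-shot tradeoff. Our quantity $\Delta_1$ below is the quantum local differential privacy parameter [6], whose growth under tensor powers was bounded in the high-privacy regime in Ref. [7]. Ref. [8] studies its version with unlimited entanglement and gives a channel for which entanglement makes it infinite. The retrocausal capacities of Ref. [9] concern a related task with an unrestricted noiseless side resource. We know of no earlier results on postselected capacities at a limited entanglement rate.

Our proofs borrow the link between output fidelities and stabilised norms from Kitaev and Watrous [10], the use of stabilised Schatten norms for tensorisation from Ref. [11], relative modular operators [12], Maurey's sampling method [13], and quantum expanders [14, 15]. The main new ingredient is a chain rule for a Schatten-norm fidelity (Lemma 9).

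Sec. 2 fixes notation and Sec. 3 defines the task. Secs. 4 and 5 treat one-shot and asymptotic capacities. Sec. 6 proves Eq. (1), and Sec. 7 proves Eq. (2) and its optimality. Sec. 8 concludes, and Appendices A–C contain three deferred proofs.

## 2. Notation

All systems are finite-dimensional, $\log$ is to base two, and $H$ is the von Neumann entropy. Subscripts denote marginals, identity factors are often omitted, and $\Phi$ is the maximally entangled state. The Choi operator of $\mathcal N$ is $J_{RB}=\sum_{i,j}|i\rangle\langle j|\otimes\mathcal N[|i\rangle\langle j|]$. The channel is cq if $J=\sum_x|x\rangle\langle x|\otimes\rho_x$.

We use the following facts from Ref. [5]. The quantity $I_\Omega$ is additive under tensor products, and

$$
\begin{aligned}
2^{I_\Omega(\mathcal N)}&=\min\{\xi: J\le \mathbb 1_R\otimes S_B\le\xi J,\ S\ge0\}\\
&=\sup\left\{\frac{\operatorname{Tr}[PJ]}{\operatorname{Tr}[QJ]}: P,Q\ge0,\ P_B=Q_B\right\}.
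\end{aligned}\tag{3}
$$

**Standing assumption.** All channels have $I_\Omega<\infty$. By Eq. (3), the support of $J$ is then $R\otimes\operatorname{supp}S$. We restrict $B$ to $\operatorname{supp}S$, so that $J>0$.

For $\theta\in[0,1]$ and $\omega,\sigma\ge0$, define

$$
F_\theta(\omega,\sigma):=\|\sqrt\omega\sqrt\sigma\|_p^2,\qquad p:=\frac{2}{2-\theta}.
$$

Thus $F_0$ is the fidelity and $F_1(\omega,\sigma)=\operatorname{Tr}[\omega\sigma]$. The value depends only on the spectrum of $\omega\sigma$, and $F_\theta(XX^\dagger,YY^\dagger)=\|X^\dagger Y\|_p^2$. Hence $\sqrt{F_\theta}$ is monotone and subadditive in each argument. Hölder's inequality gives

$$
F_0(\omega,\sigma)\le(\operatorname{rank}\omega)^\theta F_\theta(\omega,\sigma).\tag{4}
$$

## 3. Postselected communication with limited entanglement

A state has Schmidt number at most $k$ if it is a mixture of pure states of Schmidt rank at most $k$. This constraint leaves shared randomness free.

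**Definition 1 (Protocols of Schmidt number $k$).** A $(d_M,\varepsilon,k)$ protocol consists of a state $\gamma_{A'B'}$ of Schmidt number at most $k$, channels $\mathcal E^m_{A'\to A}$, and operators $O^m_{BB'}\ge0$ with $\sum_mO^m\le\mathbb 1$, where $m\in\{1,\dots,d_M\}$. Writing $p(m'|m)=\operatorname{Tr}[O^{m'}(\mathcal N\circ\mathcal E^m)[\gamma]]$, we require for every $m$ that

$$
p(m|m)\ge(1-\varepsilon)\sum_{m'}p(m'|m)>0.
$$

**Definition 2 (Capacities and entanglement cost).** Let $C_k^\varepsilon(\mathcal N)$ be the largest $\log d_M$ among such protocols. For $E\ge0$, set

$$
C(\mathcal N,E):=\inf_{\varepsilon\in(0,1)}\liminf_{n\to\infty}\frac1nC^\varepsilon_{\lfloor2^{nE}\rfloor}(\mathcal N^{\otimes n}).
$$

The entanglement cost is $E_{\rm c}(\mathcal N):=\inf\{E\ge0:C(\mathcal N,E)=I_\Omega(\mathcal N)\}$.

In particular, $C(\mathcal N,0)$ is the postselected randomness-assisted capacity $C_{\sf pRA}(\mathcal N)$ of Ref. [5].

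## 4. One-shot capacities

### 4.1. An exact formula

For any operator $J_{RB}>0$, define

$$
\Delta_k(J):=\log\max\left\{\frac{\operatorname{Tr}[PJ]}{\operatorname{Tr}[QJ]}:P,Q\ge0,\ P_B=Q_B,\ 1\le\operatorname{rank}Q_B\le k\right\}.
$$

The maximum exists because $P$ and $Q$ can be taken to be states. By Eq. (3), $0\le\Delta_k\le I_\Omega$, and $\Delta_k=I_\Omega$ for $k\ge d_B$.

**Proposition 3 (One-shot capacity).** For $\varepsilon\in(0,1)$,

$$
C_k^\varepsilon(\mathcal N)=\log\left\lfloor\frac{\varepsilon}{1-\varepsilon}2^{\Delta_k(J)}+1\right\rfloor.
$$

*Proof.* Given $|o\rangle=\sum_j|o_j\rangle_B|j\rangle_{B'}$, put $L=\sum_j|o_j\rangle\langle j|$. Identifying $A$ with $R$, every state $\rho_{AB'}$ satisfies

$$
\langle o|\mathcal N[\rho]|o\rangle=\operatorname{Tr}[L\rho^\top L^\dagger J],\qquad (L\rho^\top L^\dagger)_B=L\rho_{B'}^\top L^\dagger.\tag{5}
$$

Encoding leaves the marginal on $B'$ unchanged. Hence $p(m'|m')\le2^{\Delta_k}p(m'|m)$ when $\gamma$ is pure and $O^{m'}$ has rank one, and by linearity in general. Summing over all pairs $m\ne m'$ gives

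$$
(d_M-1)\sum_mp(m|m)\le2^{\Delta_k}\sum_{m\ne m'}p(m'|m)\le2^{\Delta_k}\frac{\varepsilon}{1-\varepsilon}\sum_mp(m|m).
$$

This is the upper bound.

For achievability we adapt the protocol of Ref. [5]. Take an optimal pair $(P,Q)$ and write $Q_B=LL^\dagger/r$, with $L:\mathbb C^r\to B$ injective and $r\le k$. Then $P=L\rho_1^\top L^\dagger$ and $Q=L\rho_0^\top L^\dagger$ for states $\rho_0,\rho_1$ with marginal $\mathbb 1/r$ on $B'$. Alice can prepare either state from a maximally entangled state of rank $r$.

The parties also share a uniformly random message $z$. Alice prepares $\rho_1$ if $m=z$ and $\rho_0$ otherwise. Bob outputs $z$ if projection onto $|o\rangle$ succeeds, and is otherwise inconclusive. By Eq. (5), the conditional error is $(d_M-1)/(2^{\Delta_k}+d_M-1)$, which matches the upper bound. ∎

### 4.2. Fidelity formulation

Define two convex sets of operators on $B$, and an associated quantity:

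$$
\mathscr O_\pm(J):=\{\operatorname{Tr}_R[J^{\pm1/2}\rho J^{\pm1/2}]:\rho_{RB}\text{ a state}\},\qquad
\Lambda_\theta(J):=\log\max_{\omega\in\mathscr O_-,\,\sigma\in\mathscr O_+}F_\theta(\omega,\sigma).
$$

Equivalently, $\mathscr O_\pm=\{Q_B:Q\ge0,\ \operatorname{Tr}[QJ^{\mp1}]=1\}$. For $S_B>0$, the substitution $J\mapsto S^{-1/2}JS^{-1/2}$ leaves $\Delta_k$ unchanged. It changes the products $\omega\sigma$ by a similarity, so it also leaves $\Lambda_\theta$ unchanged.

Put $\ell=1$ for cq channels and $\ell=d_A$ otherwise. Every element of $\mathscr O_-$ is a mixture of elements of rank at most $\ell$. In general, decompose $\rho$ into pure states. In the cq case, first dephase $R$, which does not affect the partial trace, and then decompose into product states.

**Lemma 4 (Sparsification).** Let $\omega=\sum_iw_i\omega_i$ be a convex combination of positive semidefinite operators on $\mathbb C^d$, let $\sigma\ge0$, and let $\theta\in[0,1]$. For some $k$, a convex combination $\widehat\omega$ of at most $k$ of the $\omega_i$ satisfies

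$$
F_\theta(\omega,\sigma)\le2(1+\ln d)^2\,k^{-\theta}F_0(\widehat\omega,\sigma).
$$

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $\sqrt\omega\sqrt\sigma$, which we may assume is nonzero. Choose $k$ to maximise $k^{1/p}s_k$. Then $s_j^p\le ks_k^p/j$ for all $j$, so

$$
F_\theta(\omega,\sigma)\le(1+\ln d)^2k^{2-\theta}s_k^2.
$$

It remains to achieve $F_0(\widehat\omega,\sigma)\ge k^2s_k^2/2$.

Choose a contraction $K$ with $K\sqrt\sigma\omega\sqrt\sigma K^\dagger=s_k^2\Pi$, where $\Pi$ is a projection of rank $k$. Put $X_i=K\sqrt\sigma\omega_i\sqrt\sigma K^\dagger$ and $t_i=\operatorname{Tr}X_i$. Draw $i_1,\dots,i_k$ independently with probabilities $w_it_i/(ks_k^2)$, and set

$$
c=\frac1k\sum_j\frac1{t_{i_j}},\qquad
\widehat\omega=\frac1{ck}\sum_j\frac{\omega_{i_j}}{t_{i_j}},\qquad
X=\frac1k\sum_j\frac{X_{i_j}}{t_{i_j}}.
$$

We have $\mathbb Ec\le1/(ks_k^2)$. The state $X$ is an average of $k$ independent states of mean $\Pi/k$, so $\mathbb E\operatorname{Tr}X^2\le2/k$. By Cauchy–Schwarz applied to $\sqrt{c\operatorname{Tr}X^2}$, some sample has $c\operatorname{Tr}X^2\le2/(k^2s_k^2)$. For that sample, monotonicity of the Rényi entropies gives

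$$
F_0(\widehat\omega,\sigma)\ge\frac{(\operatorname{Tr}\sqrt X)^2}{c}\ge\frac1{c\operatorname{Tr}X^2}\ge\frac{k^2s_k^2}2.\qquad∎
$$

**Proposition 5 (Rank constraints and Schatten norms).** For $\theta\in[0,1]$,

$$
\sup_k\{\Delta_k-\theta\log k\}\le\Lambda_\theta\le\sup_k\{\Delta_{k\ell}-\theta\log k\}+1+2\log(1+\ln d_B).
$$

*Proof.* For $P\ge0$, we have $F_0(P,J^{1/2}\rho J^{1/2})=F_0(J^{1/2}PJ^{1/2},\rho)$. Its maximum over states $\rho$ is $\operatorname{Tr}[PJ]$. Maximising also over $P$ with $P_B=\omega$ and applying Uhlmann's theorem gives

$$
2^{\Delta_k}=\max\{F_0(\omega,\sigma):\omega\in\mathscr O_-,\ \sigma\in\mathscr O_+,\ \operatorname{rank}\omega\le k\}.\tag{6}
$$

The two inequalities now follow from Eq. (4) and Lemma 4. ∎

## 5. Asymptotic capacities

Tensoring feasible pairs gives $\Delta_{kk'}(J\otimes J')\ge\Delta_k(J)+\Delta_{k'}(J')$. Proposition 3 and Fekete's lemma therefore yield

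$$
C(\mathcal N,E)=\lim_{n\to\infty}\frac1n\Delta_{\lfloor2^{nE}\rfloor}(J^{\otimes n})=\sup_n\frac1n\Delta_{\lfloor2^{nE}\rfloor}(J^{\otimes n}).\tag{7}
$$

The same limit arises for every fixed $\varepsilon\in(0,1)$, so all converses below are strong converses. As a function of $E$, the capacity is nondecreasing, concave by time sharing, and at most $I_\Omega$.

The limit $\Lambda_\theta^\infty:=\lim_n\Lambda_\theta(J^{\otimes n})/n$ also exists by superadditivity. Applying Proposition 5 to $J^{\otimes n}$ and using Eq. (7), we obtain

$$
\sup_{E\ge0}\{C(\mathcal N,E)-\theta E\}\le\Lambda_\theta^\infty\le\sup_{E\ge0}\{C(\mathcal N,E+\log\ell)-\theta E\}.\tag{8}
$$

**Theorem 6 (Tradeoff for cq channels).** Let $\mathcal N:x\mapsto\rho_x$ be a cq channel with $I_\Omega<\infty$. Then, for every $E\ge0$,

$$
C(\mathcal N,E)=\min_{\theta\in[0,1]}\{\theta E+\Lambda^\infty_\theta\},\qquad
C_{\sf pRA}(\mathcal N)=\Lambda_1^\infty=\max_{x,x'}D_{\max}(\rho_x\|\rho_{x'}),
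$$

where $D_{\max}(\rho\|\sigma)=\log\min\{\mu:\rho\le\mu\sigma\}$.

*Proof.* The bilinear function $F_1$ is maximised at some $\omega$ of rank one, where it equals $F_0$. By Eq. (6),

$$
\Delta_1=\Lambda_1=\max_{x,x'}\log\|\rho_{x'}^{-1/2}\rho_x^{1/2}\|_\infty^2=\max_{x,x'}D_{\max}(\rho_x\|\rho_{x'}).
$$

The last expression is additive, which proves the second formula.

Since $\ell=1$, Eq. (8) holds with equality. At $\theta=1$ it gives $C(\mathcal N,E)\le C(\mathcal N,0)+E$. A nondecreasing concave function with this property has a supporting line of slope $\theta\in[0,1]$ at every $E\ge0$. That line has intercept $\Lambda_\theta^\infty$, which proves the first formula. ∎

## 6. The entanglement cost

### 6.1. Critical states

Let $I_\Omega(\mathcal N)>0$. Fix an optimal $(\xi,S)$ in Eq. (3) and put

$$
G:=S^{-1/2}JS^{-1/2},\qquad\text{so that}\qquad\xi^{-1}\mathbb 1\le G\le\mathbb 1.
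$$

Let $\mathcal H_+$ and $\mathcal H_-$ be the eigenspaces of $G$ for the eigenvalues $1$ and $\xi^{-1}$.

**Definition 7 (Critical states).** A state $\tau_B$ is *critical* if it is the marginal both of a state supported in $\mathcal H_+$ and of a state supported in $\mathcal H_-$.

Every feasible pair in Eq. (3) satisfies

$$
\operatorname{Tr}[PJ]\le\operatorname{Tr}[P_BS]=\operatorname{Tr}[Q_BS]\le\xi\operatorname{Tr}[QJ].\tag{9}
$$

The pair is optimal exactly when both inequalities are equalities. The critical states are therefore the normalisations of $S^{1/2}Q_BS^{1/2}$ for optimal pairs $(P,Q)$. In particular they exist, and their uniqueness does not depend on the choice of $S$.

**Proposition 8 (Generic uniqueness).** Fix $d_A,d_B\ge2$. Lebesgue-almost every channel, and Lebesgue-almost every cq channel, has $0<I_\Omega<\infty$ and a unique critical state.

*Proof.* See Appendix A. ∎

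Define the contractions $K_+=G^{1/2}$ and $K_-=(\xi G)^{-1/2}$, and the trace-nonincreasing maps $\mathcal F_\pm[\rho]=\operatorname{Tr}_R[K_\pm\rho K_\pm]$. The next lemma says that applying these maps contracts $F_\theta$ at a rate governed by $H(\tau)$, whatever side information is present.

**Lemma 9 (Chain rule).** Suppose that $\tau$ is the unique critical state, and let $h<H(\tau)$. There is $\theta\in(0,1)$ such that, for every system $Z$ and all $\rho^\pm_{RBZ}\ge0$,

$$
F_\theta\big(\mathcal F_-[\rho^-_{RBZ}],\mathcal F_+[\rho^+_{RBZ}]\big)\le2^{-\theta h}F_\theta(\rho_Z^-,\rho_Z^+).
$$

*Proof.* See Appendix B. ∎

**Theorem 10 (Entanglement cost).** Let $\mathcal N$ have $0<I_\Omega(\mathcal N)<\infty$ and a unique critical state $\tau$. Then

$$
H(\tau)\le E_{\rm c}(\mathcal N)\le\min\{\log\operatorname{rank}\tau,\ H(\tau)+\log d_A\}.
$$

If $\mathcal N$ is also cq, then $E_{\rm c}(\mathcal N)=H(\tau)$.

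*Proof.* We may compute $\Lambda_\theta$ from $G$. The sets $\mathscr O_+(G^{\otimes n})$ and $\mathscr O_-(G^{\otimes n})$ are the images of the states under $\mathcal F_+^{\otimes n}$ and $\xi^n\mathcal F_-^{\otimes n}$.

For the lower bound, let $h<H(\tau)$ and take $\theta$ from Lemma 9. Given states $\rho^\pm$ on $(RB)^n$, let $\omega_i^\pm$ result from applying $\mathcal F_\pm$ to the first $i$ copies and discarding the others. Lemma 9, with $Z$ the first $i-1$ outputs, gives

$$
F_\theta(\omega_i^-,\omega_i^+)\le2^{-\theta h}F_\theta(\omega_{i-1}^-,\omega_{i-1}^+).
$$

Since $\omega_0^\pm=1$, we obtain $\Lambda_\theta(J^{\otimes n})\le n(I_\Omega-\theta h)$. By Eq. (8),

$$
C(\mathcal N,E)\le I_\Omega-\theta(h-E),
$$

which is below $I_\Omega$ whenever $E<h$. Hence $E_{\rm c}\ge H(\tau)$.

For the upper bounds, $\Delta_{\operatorname{rank}\tau}=I_\Omega$ gives $E_{\rm c}\le\log\operatorname{rank}\tau$. Next, $\tau$ is an output of both $\mathcal F_+$ and $\mathcal F_-$. Thus, for every $\theta\in[0,1]$,

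$$
\Lambda_\theta^\infty\ge I_\Omega+\log\|\tau\|_p^2\ge I_\Omega-\theta H(\tau),\tag{10}
$$

because the Rényi entropy of order $p\ge1$ is at most $H(\tau)$.

Suppose that $C(\mathcal N,E_0+\log\ell)<I_\Omega$ for some $E_0>H(\tau)$. Splitting the last supremum in Eq. (8) at $E_0$ gives

$$
\Lambda_\theta^\infty\le\max\{C(\mathcal N,E_0+\log\ell),\ I_\Omega-\theta E_0\}.
$$

This contradicts Eq. (10) for small $\theta>0$. Therefore $E_{\rm c}\le H(\tau)+\log\ell$. ∎

**Remark (When entanglement helps).** Under the hypotheses of Theorem 10, $C_{\sf pRA}=I_\Omega$ holds exactly when $\tau$ is pure, that is, when $\Delta_1=I_\Omega$. For almost every channel, a single use therefore decides whether entanglement increases the asymptotic capacity.

### 6.2. Examples

The depolarising channel $\rho\mapsto(1-t)\rho+t\mathbb 1/d$, with $0<t<1$, has $J=(1-t)d\,\Phi+t\mathbb 1/d$. Here $S\propto\mathbb 1$, and $\mathcal H_+$ is spanned by $|\Phi\rangle$. So $\tau=\mathbb 1/d$ and $E_{\rm c}=\log d$. The same cost can occur with an input of fixed size.

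**Corollary 11 (Six letters, unbounded cost).** For every odd $d\ge3$, some cq channel with $d_A=6$ and $d_B=d$ has $I_\Omega=\log3$ and $E_{\rm c}=\log d$.

*Proof.* Let $j$ range over $1,\dots,(d-1)/2$. Let $\Pi_\pm$ project onto the span of the vectors $|2j-1\rangle\pm|2j\rangle$, and let $\Pi_0=|d\rangle\langle d|$. Let $\Pi'_\pm$ project onto the span of the vectors $|2j\rangle\pm|2j+1\rangle$, and let $\Pi_0'=|1\rangle\langle1|$. These are two projective measurements whose elements have rank below $d/2$.

For a projection $\Pi$ of rank $s<d/2$, put $Y(\Pi)=\Pi-\frac{s}{d-s}(\mathbb 1-\Pi)$. This operator is traceless, with spectrum in $(-1,1]$. Take the six output states

$$
\frac1d\left(\mathbb 1+\tfrac12Y(\Pi_x)\right),\qquad\frac1d\left(\mathbb 1-\tfrac12Y(\Pi_x')\right),\qquad x\in\{+,-,0\}.
$$

Their eigenvalues lie in $[\frac1{2d},\frac3{2d}]$. The upper endpoint occurs only in the first three states, on the ranges of the $\Pi_x$. The lower endpoint occurs only in the last three, on the ranges of the $\Pi'_x$. As $\sum_x\Pi_x=\sum_x\Pi_x'$, Eq. (3) gives $\xi=3$ with $S\propto\mathbb 1$.

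A critical state $\tau$ is block diagonal for both measurements, so it commutes with all six projections. In particular, $|1\rangle$ is an eigenvector. Applying $\Pi_+-\Pi_-$ and $\Pi'_+-\Pi'_-$ alternately takes $|1\rangle$ through all the basis vectors, so they all have the same eigenvalue. Thus $\tau=\mathbb 1/d$, and Theorem 10 applies. ∎

The next example shows that the equality in Theorem 10 does not extend to all channels with quantum inputs, and that the rank bound can be approached instead.

**Proposition 12 (Approaching the rank bound).** Let $\tau$ be a full-rank state on $\mathbb C^d$ with $\|\tau\|_\infty\le1/2$. There are channels $\mathcal N_\eta$, each with unique critical state $\tau$, such that $E_{\rm c}(\mathcal N_\eta)\to\log d$ as $\eta\to0$.

*Proof.* The condition on the eigenvalues $\tau_j$ allows phases with $\sum_je^{i\varphi_j}\tau_j=0$. The vectors $|\phi_-\rangle=\sum_j\sqrt{\tau_j}|jj\rangle$ and $|\phi_+\rangle=\sum_je^{i\varphi_j}\sqrt{\tau_j}|jj\rangle$ are then orthogonal and have equal marginals. For $0<\eta<1$,

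$$
J=\frac1d\big(\mathbb 1+(1-\eta)(\phi_+-\phi_-)\big)
$$

defines a channel with $\xi=(2-\eta)/\eta$ and unique critical state $\tau$.

Suppose that $C(\mathcal N_\eta,E)=I_\Omega$. For large $n$, some pair feasible for $\Delta_{\lfloor2^{nE}\rfloor}(J^{\otimes n})$ has ratio at least $(\xi/2)^n$. An eigenvector of its operator $Q$ then gives a unit vector $\psi$, of Schmidt rank at most $2^{nE}$, with $\langle\psi|J^{\otimes n}|\psi\rangle\le(2\eta/d)^n$.

The operator $L=\mathbb 1\otimes\sqrt{d\tau}$ maps $|\Phi\rangle$ to $|\phi_-\rangle$. Since $2dJ\ge\eta\mathbb 1+(\mathbb 1-\phi_-)$, there is $c>0$, independent of $\eta$, with $LJL\ge c(\eta\Phi+\mathbb 1-\Phi)$. As $L^2\le d\mathbb 1$, the unit vector $\psi'\propto(L^{-1})^{\otimes n}\psi$ satisfies

$$
\langle\psi'|\eta^{\sum_i\Phi_{R_iB_i}}|\psi'\rangle\le(2\eta/c)^n.
$$

By Jensen's inequality, its average one-copy marginal $\bar\rho$ obeys $\operatorname{Tr}[\Phi\bar\rho]\ge1-\log(2/c)/\log(1/\eta)$. Strong subadditivity and concavity of conditional entropy give

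$$
nE\ge-H(B^n|R^n)_{\psi'}\ge-nH(B|R)_{\bar\rho}.
$$

Finally, $-H(B|R)_{\bar\rho}\to\log d$ as $\eta\to0$. ∎

## 7. The worst-case tradeoff

Our construction needs two measurements, with a bounded number of outcomes, that together almost erase every traceless operator. Write $\mathcal D[Y]=\operatorname{Tr}[Y]\mathbb 1/d$ in dimension $d$, and $\|\cdot\|_{2\to2}$ for the norm induced by the Hilbert–Schmidt norm.

**Lemma 13 (Expanding pairs of measurements).** For every $\lambda\ge4$ there is an integer $q\ge\lambda$ with the following property. For arbitrarily large $d$, there are projective measurements $\{\Pi_x\}_{x=1}^q$ and $\{\Pi_x'\}_{x=1}^q$ on $\mathbb C^d$, with all ranks $d/q$, whose pinchings $\mathcal P[Y]=\sum_x\Pi_xY\Pi_x$ and $\mathcal P'[Y]=\sum_x\Pi'_xY\Pi'_x$ satisfy

$$
\|\mathcal P\mathcal P'-\mathcal D\|_{2\to2}\le1/\lambda.
$$

*Proof.* See Appendix C. ∎

**Theorem 14 (One half is guaranteed, and no more).**

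(i) Every channel with $I_\Omega<\infty$ satisfies $C(\mathcal N,\log d_A)\ge\frac12I_\Omega(\mathcal N)$. If it is cq and $d_B\ge2$, it satisfies Eq. (2).

(ii) For every integer $r\ge2$ there is an input size $d_A$ such that, for arbitrarily large $d_B$, some cq channel satisfies $2r-2\le I_\Omega(\mathcal N)\le2r$ and

$$
C(\mathcal N,E)\le r\left(1+\frac E{\log d_B}\right)+9\qquad\text{for all }E\ge0.
$$

*Proof of (i).* Put $\mu=2^{\Delta_{d_A}}$. A pure state on $RB$ and its image under a unitary $U_R$ have the same marginal on $B$, of rank at most $d_A$. Hence $\mu^{-1}J\le U^\dagger JU\le\mu J$. Averaging over $U$ and using Eq. (3) gives $I_\Omega\le2\Delta_{d_A}$.

For a cq channel, $\mu=2^{\Delta_1}$ already satisfies $\mu^{-1}\rho_x\le\rho_1\le\mu\rho_x$ for all $x$. So $C(\mathcal N,0)\ge I_\Omega/2$. Concavity and $C(\mathcal N,\log d_B)=I_\Omega$ give Eq. (2). ∎

*Proof of (ii).* Apply Lemma 13 with $\lambda=2^r$, and take $d=d_B\ge\lambda^2$. The channel has $2q$ inputs, with outputs

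$$
\rho_{+,x}=a\big(\mathbb 1+(\lambda-1)\Pi_x\big),\qquad
\rho_{-,x}=b\big(\mathbb 1+(\lambda-1)\Pi_x'\big)^{-1}.
$$

The normalisation constants obey

$$
1\le\frac ba=\frac{1+(\lambda-1)/q}{1-(1-1/\lambda)/q}\le4.
$$

All outputs have spectrum in $[b/\lambda,a\lambda]$, and the two measurements give a feasible pair in Eq. (3) that attains these endpoints. Hence $I_\Omega=\log(\lambda^2a/b)\in[2r-2,2r]$.

Put $\theta=r/\log d\le1/2$, so that $d^\theta=\lambda$. By Eq. (8), it suffices to prove $\Lambda_\theta^\infty\le r+9$.

We first bound $F_\theta$ for invariant states. Let $\omega$ and $\sigma$ be states on $B^n$ that are fixed by $\mathcal P'$ and $\mathcal P$, respectively, on every site of a set $U$. Suppose for now that $\operatorname{rank}\omega\le k$. For $V\subseteq U$,

$$
\|\mathcal D^{\otimes V}[\sqrt\omega]\|_2=d^{-|V|/2}\|\operatorname{Tr}_V\sqrt\omega\|_2\le d^{-|V|/2}\operatorname{Tr}\sqrt\omega\le\sqrt{k/d^{|V|}}.
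$$

This norm is also at most one, so it is at most $(k/d^{|V|})^\theta=k^\theta\lambda^{-|V|}$.

Hölder's inequality gives $F_0(\omega,\sigma)\le\|\omega^{1/4}\sigma^{1/4}\|_2^2=\operatorname{Tr}[\sqrt\sigma\sqrt\omega]$. The square roots inherit the invariances. Expanding $\mathcal P\mathcal P'=\mathcal D+(\mathcal P\mathcal P'-\mathcal D)$ on each site of $U$, we find

$$
F_0(\omega,\sigma)\le\operatorname{Tr}\big[\sqrt\sigma\,(\mathcal P\mathcal P')^{\otimes U}[\sqrt\omega]\big]\le\sum_{V\subseteq U}\lambda^{-|U\setminus V|}k^\theta\lambda^{-|V|}\le2^nk^\theta\lambda^{-|U|}.
$$

An invariant state is block diagonal, and so is a mixture of invariant pure states. Lemma 4 therefore removes the rank assumption:

$$
F_\theta(\omega,\sigma)\le2(1+n\ln d)^2\,2^n\lambda^{-|U|}.\tag{11}
$$

We now reduce general elements of $\mathscr O_\pm(J^{\otimes n})$ to this case. Since $\rho_{\pm,x}\le b(\mathbb 1+(\lambda-1)\Pi_x)$, we can write

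$$
\rho_{\pm,x}^{1/2}=\sqrt b\,\big(\mathbb 1+(\sqrt\lambda-1)\Pi_x\big)L_{\pm,x}
$$

with $L_{\pm,x}$ a contraction. Every $\sigma\in\mathscr O_+(J^{\otimes n})$ is thus a mixture of operators $b^n|w\rangle\langle w|$, where

$$
|w\rangle=\sum_{T\subseteq\{1,\dots,n\}}(\sqrt\lambda-1)^{|T|}\Big(\bigotimes_{i\in T}\Pi_{x_i}\Big)|v\rangle,\qquad\|v\|\le1.
$$

By Cauchy–Schwarz, $\sigma\le(2b)^n\sum_T\lambda^{|T|}\sigma_T$ for states $\sigma_T$ fixed by $\mathcal P$ on every site of $T$.

In the same way, $\rho_{\pm,x}^{-1}\le a^{-1}(\mathbb 1+(\lambda-1)\Pi'_x)$ shows that every $\omega\in\mathscr O_-(J^{\otimes n})$ obeys $\omega\le(2/a)^n\sum_{T'}\lambda^{|T'|}\omega_{T'}$, with states $\omega_{T'}$ fixed by $\mathcal P'$ on every site of $T'$.

Use monotonicity and subadditivity of $\sqrt{F_\theta}$, and apply Eq. (11) with $U=T\cap T'$ to each of the $4^n$ terms. Since $|T|+|T'|-|T\cap T'|\le n$,

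$$
F_\theta(\omega,\sigma)\le(4b/a)^n\,16^n\cdot2(1+n\ln d)^2\,2^n\lambda^n\le2(1+n\ln d)^2\,(2^9\lambda)^n.
$$

Hence $\Lambda_\theta^\infty\le r+9$. ∎

In part (ii), $d_B$ can grow while $r$ and $d_A$ stay fixed. Consequently, no entanglement rate depending only on $d_A$ guarantees a constant fraction of $I_\Omega$ greater than one half.

**Remark (The projective Holevo bound).** The quantity $\chi_\Omega$ of Ref. [5] is defined like $I_\Omega$, with the reference system required to be classical. That paper shows that $I_\Omega$ is attained at the Choi state, whose reference is classical for a cq channel. So $\chi_\Omega=I_\Omega$ for cq channels, and Theorem 14 gives

$$
\inf_{\mathcal N}\frac{C_{\sf pRA}(\mathcal N)}{\chi_\Omega(\mathcal N)}=\frac12,
$$

where the infimum is over cq channels with $0<\chi_\Omega<\infty$. By Proposition 3, the randomness-assisted protocol suggested in Ref. [5] is optimal for these channels, so the gap lies entirely in the converse.

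## 8. Conclusion

For channels of finite postselected capacity, the $\log d_B$ ebits per use that suffice to attain $I_\Omega$ cannot be reduced in general, even when the input consists of six classical letters. When the critical state is unique, its entropy bounds the cost from below, and equals it for cq channels. With entanglement limited in terms of the input dimension, the best universal guarantee is half of $I_\Omega$.

Several questions remain. For quantum inputs we have bounds on the cost but no exact formula, and Proposition 12 shows that the rank of $\tau$ can matter as well as its entropy. We have not determined whether the regularisation in Theorem 6 is needed, nor found a single-letter cost when there are several critical states. Quantum messages also need a separate analysis, since teleporting them consumes further entanglement.

## Appendix A. Proof of Proposition 8

In either family, almost every $J$ is positive definite and not of the form $\mathbb 1\otimes S$. Hence $1<\xi(J)<\infty$ almost everywhere.

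On positive definite operators, $\xi(J)$ is the maximum of $\operatorname{Tr}[PJ]/\operatorname{Tr}[QJ]$ over a fixed compact set of pairs of states. It is therefore locally Lipschitz. By Rademacher's theorem, it is differentiable almost everywhere within the affine span of either family.

Fix a point $J$ of differentiability and an optimal pair with $\operatorname{Tr}[QJ]=1$. The function $J'\mapsto\operatorname{Tr}[PJ']/\operatorname{Tr}[QJ']$ touches $\xi$ from below at $J$, so their derivatives agree. Both families allow the directions $\mathbb 1\otimes Y$ with $Y$ Hermitian and traceless. The derivative in such a direction is $(1-\xi)\operatorname{Tr}[Q_BY]$.

This determines $Q_B$ up to adding a multiple of the identity. Eq. (9) gives $\operatorname{Tr}[Q_BS]=\xi$, which fixes that multiple. So the critical state is unique. ∎

## Appendix B. Proof of Lemma 9

We first show that uniqueness of the critical state is stable in the presence of a side system of any dimension.

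**Lemma 15 (Stability).** Suppose that $\tau$ is the unique critical state. For every $\epsilon>0$ there is $c_\epsilon<\infty$ such that the following holds for every system $L$. Let $\pi^\pm_{RBL}$ be states with a common marginal $\alpha_L$. Put $\sigma^\pm_{BL}=\mathcal F_\pm[\pi^\pm]$ and $\delta=\|\sigma^+-\sigma^-\|_1+1-\operatorname{Tr}\sigma^+$. Then

$$
\|\sigma^+-\tau\otimes\alpha_L\|_1\le2d_B^{5/2}(\epsilon+c_\epsilon\delta).
$$

*Proof.* First let $L$ be trivial. If $\delta=0$, then $\operatorname{Tr}[K_\pm^2\pi^\pm]=1$, so $\pi^\pm$ is supported in $\mathcal H_\pm$. It follows that $\sigma^+=\sigma^-$ is critical and equals $\tau$. Compactness now gives $c_\epsilon$ with $\|\sigma^+-\tau\|_1\le\epsilon+c_\epsilon\delta$ for all $\pi^\pm$.

For general $L$, put $Y=\sigma^+-\tau\otimes\alpha_L$ and let $0\le O_L\le\mathbb 1$. The positive semidefinite operators $\operatorname{Tr}_L[O\pi^\pm]$ have the same trace, which is at most one. Applying the first case to their normalisations gives

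$$
\|\operatorname{Tr}_L[OY]\|_1\le\epsilon+c_\epsilon\Big(\|\operatorname{Tr}_L[O(\sigma^+-\sigma^-)]\|_1+\operatorname{Tr}[O(\alpha_L-\sigma_L^+)]\Big)\le\epsilon+c_\epsilon\delta,
$$

where we used $\sigma_L^+\le\alpha_L$.

Expand $Y=\sum_jT_j\otimes Y_j$ in an orthonormal basis of $d_B^2$ Hermitian operators $T_j$ on $B$. Then $\|T_j\|_1\le\sqrt{d_B}$ and

$$
\|Y_j\|_1\le2\max_O|\operatorname{Tr}[OY_j]|\le2(\epsilon+c_\epsilon\delta).
$$

Summing over $j$ proves the claim. ∎

*Proof of Lemma 9.* Let $|a_\pm\rangle_{RBZW}$ purify $\rho^\pm$, and put

$$
X=\operatorname{Tr}_Z|a_-\rangle\langle a_+|,\qquad Y=\operatorname{Tr}_B[K_-XK_+].
$$

Writing the purifications as matrices and taking polar decompositions shows that

$$
\|X\|_p^2=F_\theta(\rho_Z^-,\rho_Z^+),\qquad\|Y\|_p^2=F_\theta(\mathcal F_-[\rho^-],\mathcal F_+[\rho^+]).
$$

It suffices to find $\theta$ such that $\|Y\|_p^2\le2^{-\theta h}\|X\|_p^2$ for every $W$ and every operator $X$ on $RBW$.

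Suppose that no such $\theta$ exists. Along a sequence $\theta\to0$, choose $X$ with

$$
\|X\|_p=1,\qquad\|Y\|_p^2>2^{-\theta h}.\tag{12}
$$

By perturbation, we may take $X$ invertible. The dimension of $W$ may grow along the sequence. All limits below are taken along it.

*Step 1: a relative modular operator.* Write $X=U\alpha^{1-\theta/2}$, with $U$ unitary and $\alpha$ an invertible state. By duality of Schatten norms, $\|Y\|_p=\operatorname{Tr}[\beta^{\theta/2}VY]$ for a state $\beta$ and a unitary $V$ on $RW$.

Regard the matrices

$$
\eta_+=K_+\alpha^{1/2},\qquad\eta_-=VK_-U\alpha^{1/2}
$$

as vectors on $RBWL$, where $L$ carries the column index. Put $\alpha_L=\alpha^\top$ and $\mathsf D=\beta_{RW}\otimes\mathbb 1_B\otimes\alpha_L^{-1}$. Cyclicity of the trace gives

$$
\|Y\|_p=\langle\eta_+|\mathsf D^{\theta/2}|\eta_-\rangle.\tag{13}
$$

The unit vectors corresponding to $\alpha^{1/2}$ and $U\alpha^{1/2}$ both have marginal $\alpha_L$. Since $V$ acts only on $RW$, the marginals of $\eta_\pm$ on $BL$ have the form $\sigma^\pm$ of Lemma 15. In particular, their marginals on $L$ are at most $\alpha_L$, and $\|\eta_\pm\|\le1$.

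Every vector $\eta$ whose marginal on $L$ is at most $\alpha_L$ satisfies

$$
\langle\eta|\mathsf D|\eta\rangle\le\operatorname{Tr}[\beta\otimes\mathbb 1_B]=d_B.\tag{14}
$$

Indeed, the marginal of $\alpha_L^{-1/2}\eta$ on $L$ is at most the identity, and hence so is its complementary marginal.

*Step 2: the two vectors approach each other.* Let $\mathsf T=\min\{\mathsf D^{\theta/2},\mathbb 1\}$, defined by functional calculus. The scalar inequality $x^{\theta/2}\le1+\theta\sqrt x$ and Eq. (14) give

$$
\|(\mathsf D^{\theta/2}-\mathsf T)\eta_-\|\le\theta\sqrt{d_B}.
$$

By Eqs. (12) and (13), polarisation, and $0\le\mathsf T\le\mathbb 1$,

$$
1-o(1)\le\operatorname{Re}\langle\eta_+|\mathsf T|\eta_-\rangle\le\tfrac14\|\eta_++\eta_-\|^2.
$$

The parallelogram law then gives $\|\eta_\pm\|\to1$ and $\|\eta_+-\eta_-\|\to0$.

Lemma 15 now implies $\|\sigma^+-\tau\otimes\alpha_L\|_1\to0$. By Uhlmann's theorem, there is a purification $\eta_0$ of $\tau\otimes\alpha_L$ with $\|\eta_+-\eta_0\|\to0$. If necessary, we enlarge the space $RW$ and extend $\beta$ by zero. Eqs. (13) and (14) remain valid.

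*Step 3: a moment of fixed order.* As $h<H(\tau)$, continuity of the Rényi entropies allows us to fix $v\in(0,1)$, independently of $\theta$, with $\|\tau\|_{1/(1-v)}<2^{-vh}$.

The marginal of $\alpha_L^{-v/2}\eta_0$ on $RW$ has the same nonzero spectrum as $\tau\otimes\alpha_L^{1-v}$. Hölder's inequality therefore gives

$$
\langle\eta_0|\mathsf D^v|\eta_0\rangle\le\|\beta^v\|_{1/v}\,\|\tau\otimes\alpha_L^{1-v}\|_{1/(1-v)}=\|\tau\|_{1/(1-v)}.
$$

For $\zeta=\eta_+-\eta_0$, Hölder's inequality and Eq. (14) give

$$
\langle\zeta|\mathsf D^v|\zeta\rangle\le\|\zeta\|^{2(1-v)}\langle\zeta|\mathsf D|\zeta\rangle^v\le\|\zeta\|^{2(1-v)}(4d_B)^v\to0.
$$

Hence, sufficiently far along the sequence, $\langle\eta_+|\mathsf D^v|\eta_+\rangle\le2^{-vh}$ and $\theta\le v$. Applying Cauchy–Schwarz and then Hölder's inequality to Eq. (13), we obtain

$$
\|Y\|_p^2\le\langle\eta_+|\mathsf D^\theta|\eta_+\rangle\le\langle\eta_+|\mathsf D^v|\eta_+\rangle^{\theta/v}\le2^{-\theta h}.
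$$

This contradicts Eq. (12). ∎

## Appendix C. Proof of Lemma 13

We use the existence of quantum expanders [14, 15]. There are constants $m$ and $\kappa<1$ such that, for arbitrarily large $D$, some unitaries $(U_i)_{i\in\mathbb Z_m}$ on $\mathbb C^D$ satisfy

$$
\Big\|\frac1m\sum_iU_i(\cdot)U_i^\dagger-\mathcal D\Big\|_{2\to2}\le\kappa.
$$

Taking a fixed power of this channel, we may assume $\kappa\le1/\lambda$, with $m$ depending only on $\lambda$.

Let $q\ge\lambda$ be a multiple of $m$. For signs $(\epsilon_z)_{z\in\mathbb Z_q}$, put

$$
c_{s,i}=\frac1q\sum_{z\equiv i\ (\mathrm{mod}\ m)}\epsilon_{z+s}\epsilon_z,\qquad s\in\mathbb Z_q,\ i\in\mathbb Z_m.
$$

If the signs are independent and uniform and $s\ne0$, then $c_{s,i}$ has mean zero. Changing one sign changes it by at most $4/q$. McDiarmid's inequality [16] gives

$$
\Pr\{|c_{s,i}|>1/(\lambda m)\}\le2e^{-q/(8\lambda^2m^2)}.
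$$

By a union bound, for some $q$ depending only on $\lambda$, we can fix signs with $|c_{s,i}|\le1/(\lambda m)$ for all $s\ne0$ and all $i$.

Let $d=qD$, and let $X$ be the cyclic shift on $\mathbb C^q$. Let $\Pi_x$ be the eigenprojections of $X\otimes\mathbb 1_D$, and set

$$
\Pi_x'=W\Pi_xW^\dagger,\qquad W=\sum_z\epsilon_z|z\rangle\langle z|\otimes U_{z\bmod m}.
$$

The pinching $\mathcal P$ averages over conjugation by powers of $X$. Its range is the orthogonal sum over $s$ of the spaces $\{X^s\otimes Y\}$. With $\mathcal W=W(\cdot)W^\dagger$, direct calculation gives

$$
\mathcal P\mathcal W[X^s\otimes Y]=X^s\otimes\sum_ic_{s,i}\,U_{i+s}YU_i^\dagger.
$$

For $s=0$, the map on $Y$ is the expander. For $s\ne0$, its norm is at most $1/\lambda$. Therefore $\|\mathcal P\mathcal W\mathcal P-\mathcal D\|_{2\to2}\le1/\lambda$. The claim follows from

$$
\mathcal P\mathcal P'-\mathcal D=(\mathcal P\mathcal W\mathcal P-\mathcal D)\mathcal W^{-1}.\qquad∎
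$$
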